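# A Sharp Computational Limit for Sparse Parallel Excitation with Worst-Case Coil Maps

Claude

*Autonomous unpublished manuscript*

***Abstract*—In MRI parallel excitation, a constant profile is synthesized from K coil-modulated Fourier dictionaries using a few common frequencies, called spokes. If an accurate pulse of total amplitude A exists on the frequency grid, a classical argument shows that Parallel Orthogonal Matching Pursuit (POMP) reaches relative error about $A/\sqrt{A^2+n}$ with n spokes. We prove that, unless P = NP, no polynomial-time algorithm improves this curve by any fixed amount for worst-case coil maps. This holds even if the accurate pulse is shorter than n by an arbitrarily large constant factor, and even if the algorithm may use arbitrary real frequencies and weights. The region of interest can be a fixed disc, with a constant number of coils that depends on the accuracy. One coil suffices if the region is part of the input. For two coils on a disc, we also rule out every approximation ratio polynomial in the sparsity. The coil maps that we construct are not smooth.**

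## I. Introduction

Guarantees for sparse approximation come in two main forms. One compares an algorithm with the best T-term approximation and needs an assumption such as incoherence. The other holds for every dictionary and bounds the error by the size of the coefficients in a good representation. Maleh, Yoon and Gilbert [9] proved a guarantee of the first form for the parallel approximation problem

$$y\approx\Phi_1x_1+\cdots+\Phi_Kx_K,$$

in which the $x_k$ have a common support. For sufficiently incoherent dictionaries, their algorithm POMP comes within a factor $O(K\sqrt T)$ of the best T-term error.

Their application is MRI parallel excitation. There y is identically one and $\Phi_k=S_kF$, where $S_k$ is a diagonal matrix of coil sensitivities and F is the 2D Fourier matrix restricted to a region of interest. As they note, these dictionaries violate their hypothesis. In their simulations POMP was nevertheless about as accurate as the much slower convex program of [13]. This leaves open what an efficient algorithm can guarantee for the excitation problem.

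The known lower bounds do not answer this question. Sparse approximation is NP-hard [10], and the hardness of parallel approximation noted in [12] is inherited from that unstructured problem. Çivril [2] proves inapproximability for dictionaries of small constant coherence when no extra terms are allowed. Foster, Karloff and Thaler [4] allow far more than a constant factor of extra terms, under a stronger complexity assumption, but the relative error that they exclude tends to zero. All of these reductions design the columns of the dictionary one at a time. In the excitation problem one column of $\Phi_k$ determines all the others, every frequency is available, and the target is fixed.

We determine the best polynomial-time guarantee of the second form for this problem, including its constant. If some grid pulse has amplitude A and error η, then n iterations of POMP give error at most

$$\eta+\frac{A}{\sqrt{A^2+n}}. \tag{1}$$

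This is an adaptation of [3], [1]. The rate $n^{-1/2}$ is classically known to be sharp for targets that have no good sparse approximation. Our result is that (1) cannot be improved efficiently even when a very short, almost perfect pulse exists. In this worst-case sense, neither convex optimization nor any other polynomial-time method is more accurate than POMP, unless P = NP.

Section II proves (1). Section III builds a hard problem on a finite abelian group and shows that real frequencies do not help to solve it. Section IV turns that problem into coil maps and proves the main theorems.

## II. POMP without Incoherence

Write $e(\alpha)=\exp(2\pi i\alpha)$. The region of interest Ω is a subset of the grid $\{0,\dots,L-1\}^2$. The coil maps $s_1,\dots,s_K$ are listed pixel by pixel and have rational real and imaginary parts. Functions on Ω carry the root-mean-square norm, so $\|1\|=1$. For $\omega\in\mathbb R^2$ and $z\in\mathbb C^K$, put

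$$(\Phi^\omega z)(t)=e(\omega\cdot t)\sum_k z_ks_k(t).$$

The operator norm κ of $\Phi^\omega$ does not depend on ω.

**Definition 1.** *A* pulse with n spokes *consists of n frequencies $\omega\in\mathbb R^2$ and weights $x(\omega)\in\mathbb C^K$. It is a* grid pulse *if the frequencies lie in $L^{-1}\mathbb Z^2$. Its* error *and* amplitude *are, respectively,*

$$\Big\|1-\sum_\omega\Phi^\omega x(\omega)\Big\|\qquad\text{and}\qquad\kappa\sqrt K\sum_\omega\|x(\omega)\|_\infty .$$

Given the residual r, the algorithm POMP$_p$ selects a grid frequency maximizing $\|(\Phi^\omega)^*r\|_p$. The variant POMP$_{\rm proj}$ maximizes $\|\Pi_\omega r\|$, where $\Pi_\omega$ projects onto the range of $\Phi^\omega$. Both then refit all selected spokes by least squares. The basic algorithm of [9] is POMP$_1$.

**Proposition 1.** *Suppose that some grid pulse has error at most η and amplitude at most $A>0$. After n iterations, the error of POMP$_{\rm proj}$, and of POMP$_p$ for $1\le p\le2$, is at most (1).*

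*Proof:* Let λ be the frequency selected for the residual r. For POMP$_p$ and every grid frequency ω,

$$\|(\Phi^\omega)^*r\|_1\le K^{1-1/p}\|(\Phi^\lambda)^*r\|_p\le\sqrt K\,\|(\Phi^\lambda)^*r\|_2\le\kappa\sqrt K\,\|\Pi_\lambda r\|.$$

For POMP$_{\rm proj}$, the same bound follows from $\|\Pi_\omega r\|\le\|\Pi_\lambda r\|$. Hence

$$\|r\|^2=\langle r,1\rangle\le\eta\|r\|+A\|\Pi_\lambda r\|.$$

Put $z_j=\|r_j\|-\eta$. This sequence is nonincreasing, so we may assume that $z_0,\dots,z_n>0$. Then

$$\|r_{j+1}\|^2\le\|r_j\|^2-\|\Pi_\lambda r_j\|^2\le\|r_j\|^2(1-z_j^2/A^2).$$

It follows that $z_{j+1}\le z_j(1-z_j^2/A^2)^{1/2}$, and so $z_{j+1}^{-2}\ge z_j^{-2}+A^{-2}$. Since $z_0\le1$, we obtain $z_n^{-2}\ge1+n/A^2$. ∎

## III. Sparse Approximation on Finite Groups

We start from a constraint problem whose labels are cosets of one fixed subspace. This uniformity will let us express the constraints by group homomorphisms.

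**Definition 2.** *Fix finite $\mathbb F_2$-vector spaces $W_0\subset W$ and U, and linear maps $\ell_1,\dots,\ell_D:W\to U$ with $\ell_m(W_0)=U$. A* linear game *consists of a set $V=V_0\sqcup V_1$, involutions $\sigma_1,\dots,\sigma_D$ of V that exchange $V_0$ and $V_1$, and a coset $C_v$ of $W_0$ for each $v\in V$. A* labeling *chooses $a(v)\in C_v$ for each v. Its* value *is the fraction of pairs $(v,m)$ with $\ell_ma(v)=\ell_ma(\sigma_mv)$.*

We use two published results.

* There are absolute constants $\gamma>0$ and $d_0$ with the following property. Consider systems of equations $z_i+z_j+z_k=b$ over $\mathbb F_2$ in which each variable occurs at most $d_0$ times. For every sufficiently small $\eta>0$, it is NP-hard to distinguish systems that are $(1-\eta)$-satisfiable from those that are at most $(1-\gamma)$-satisfiable. This is the standard bounded-occurrence form of Håstad's theorem [6]; see [8].
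* Suppose that a two-prover game has bounded answer sets and value bounded away from one. Then the value of its h-fold parallel repetition tends to zero with h, uniformly over such games [11].

The next statement is a routine consequence.

**Proposition 2.** *For every $\delta>0$, the fixed data in Definition 2 can be chosen so that the following holds for every sufficiently small $\eta>0$. It is NP-hard to distinguish games having a labeling of value at least $1-\eta$ (yes-games) from games whose labelings all have value at most δ (no-games).*

*Proof:* Replace each equation by the three equations

$$X_i+Y_j+Z_k=b,\qquad X_j+Y_k+Z_i=b,\qquad X_k+Y_i+Z_j=b.$$

If z solves the original equation, then $X=Y=Z=z$ solves all three. If all three hold, then $z=X+Y+Z$ solves the original. Let E be the new list of equations. Each has one variable of each of three types.

Ask one prover for a solution of a random equation, ask a second for the value of a random variable in it, and check that they agree. If the original system is at most $(1-\gamma)$-satisfiable, this game has value at most $1-\gamma/9$. Choose h, depending only on δ, so that its h-fold repetition then has value at most δ.

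Let $V_0$ and $V_1$ be copies of $E^h$. Let $W=(\mathbb F_2^3)^h$, and let $W_0$ consist of the vectors with even weight in each triple. The coset $C_v$ consists of the tuples of solutions to the h equations of v.

For each type i, let $\pi_i$ be a permutation of E whose cycles are the sets of equations sharing a variable of that type. An index m is a list of h pairs $(i_j,c_j)\in\{1,2,3\}\times\{1,\dots,d_0!\}$. On $V_0$, the map $\sigma_m$ applies $\pi_{i_j}^{c_j}$ in coordinate j. The map $\ell_m$ reads bit $i_j$ of triple j, for each j.

A labeling gives a strategy of the same value in the repeated game. The first prover uses the labels on $V_0$. The second picks a random equation containing each of its variables and uses the labels on $V_1$. This proves soundness. An assignment satisfying a fraction $1-\eta'$ of the original equations gives a labeling of value at least $1-2h\eta'$, which proves completeness. ∎

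We now encode a game in a coefficient vector on a group. The *pushforward* of a vector under a map is obtained by summing its entries over each fibre. Prescribing pushforwards under homomorphisms amounts to prescribing Fourier values on subgroups, as in discrete tomography [5]. The difficulty is that most group elements represent no label and cannot be deleted from the dictionary. We neutralize them by taking a power of the group and testing one coordinate at a time. This device is borrowed from Khot's smooth label cover [7], which [2] uses to reduce coherence.

Fix $0<\theta<1$ and set

$$P=\lceil1/\theta\rceil,\qquad r=\lceil6P/\theta^2\rceil,\qquad\delta=\theta/(3r^2).$$

Take a game from Proposition 2, with η so small that $(1+2\eta D^2)^r\le1+\theta$. Choose an odd prime $H$ with $|V|<H\le2|V|$, and regard V as a subset of $\mathbb Z_H$. Let $o_m(v)$ be the member of $\{v,\sigma_mv\}$ that lies in $V_0$. Put

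$$\Gamma=\mathbb Z_H^2\times\mathbb Z_H^D\times\mathbb Z_{2D}\times W,\qquad G=\Gamma^r,\qquad T_0=|V|^r.$$

For $v\in V_b$ and $a\in C_v$, define

$$g(v,a)=\big((v,v^2),\ (o_1(v),\dots,o_D(v)),\ bD,\ a\big)\in\Gamma.$$

For fixed v these elements form a coset $[v]$ of $W_0$. Each $u\in V^r$ therefore gives a coset $[u]$ of $W_0^r$ in G. Let Q be the pushforward from G to $G/W_0^r$, and let y be the indicator of the $T_0$ cosets $[u]$.

For an element $(\cdot,o,c,a)$ of Γ, define a homomorphism and a character by

$$p_m(\cdot,o,c,a)=(o_m,\ell_ma),\qquad\chi_m(\cdot,o,c,a)=e\big((2m-1)c/(2D)\big).$$

Thus $\chi_m(g(v,a))=(-1)^b$ for $v\in V_b$. Let $p_{j,m}$ apply $p_m$ to coordinate j of G and keep all other coordinates. Let $N_{j,m}x$ be the pushforward of $\omega\mapsto\chi_m(\omega_j)x(\omega)$ under $p_{j,m}$. With $(j,m)$ uniformly distributed, put

$$\mathcal E(x)^2=\|Qx-y\|_2^2+P\,\mathbb E\|N_{j,m}x\|_2^2,\qquad\|x\|_*^2=\|Qx\|_2^2+P\,\mathbb E\|N_{j,m}x\|_2^2.$$

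**Proposition 3.** *There is a constant C, depending only on θ, for which the following holds.*

*(a) For a yes-game, some $x\in\mathbb C^G$ has $\mathcal E(x)=0$, at most $2T_0$ nonzero entries, and $\|x\|_1\le(1+\theta)T_0$. Moreover, $\|z\|_*^2\le CT_0$ whenever $|z|\le|x|$ entrywise.*

*(b) For a no-game, every $x\in\mathbb C^G$ with at most n nonzero entries satisfies*

$$\frac{\mathcal E(x)^2}{T_0}\ge\frac{PT_0}{PT_0+n}-\theta.$$

*Proof:* (a) We first work on Γ, where Q and $N_m$ denote the one-coordinate operators. Write $\mathbf 1_g$ for the unit vector at g. Take a labeling a of value at least $1-\eta$, and start with $\sum_v\mathbf 1_{g(v,a(v))}$. Its image under Q is the indicator of the cosets $[v]$. Its image under $N_m$ is

$$\sum_{v\in V_0}\big(\mathbf 1_{(v,\ell_ma(v))}-\mathbf 1_{(v,\ell_ma(\sigma_mv))}\big).\tag{2}$$

At most $\eta D|V|/2$ pairs $(v,m)$ give a nonzero term. For each of them, choose $a'\in C_v$ with $\ell_ma'=\ell_ma(\sigma_mv)$, and add the correction

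$$\frac1{2D}\sum_{c\in\mathbb Z_{2D}}e\Big(-\frac{(2m-1)c}{2D}\Big)\big(\mathbf 1_{g(v,a')+c}-\mathbf 1_{g(v,a(v))+c}\big).$$

Here c is added in the factor $\mathbb Z_{2D}$. The operator Q annihilates this correction because $a'-a(v)\in W_0$. For $m'\ne m$, so does $N_{m'}$, by orthogonality of characters. Under $N_m$, the correction cancels the corresponding term of (2).

Each correction has 4D entries and $\ell_1$ norm 2. The resulting vector $x_0$ therefore has support size and $\ell_1$ norm at most $(1+2\eta D^2)|V|$. The vector $x=x_0^{\otimes r}$ has the first three properties claimed.

Every point in the support of x has a name $u\in V^r$, read from the factors $\mathbb Z_H^2$. The entries with a given name have total modulus at most $(1+2D)^r$. Within this support, a coset of $W_0^r$ contains at most one name, and a fibre of $p_{j,m}$ contains at most two. So $C=(1+2P)(1+2D)^{2r}$ works.

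(b) We may assume that $n\le PT_0/\theta$, since otherwise the bound is negative. For $u\in V^r$, let $L_u=[u]\cap\operatorname{supp}x$, let $n_u=|L_u|$, and let $\xi_u=(Qx)([u])$. Call u *isolated* for $(j,m)$ if no point of $\operatorname{supp}x\setminus L_u$ has the same image under $p_{j,m}$ as a point of $L_u$.

For isolated u, the entries of $N_{j,m}x$ on $p_{j,m}(L_u)$ sum to $\pm\xi_u$. There are at most $n_u$ of them, and these sets of entries are disjoint for different isolated u. By Cauchy–Schwarz,

$$\|Qx-y\|_2^2+P\|N_{j,m}x\|_2^2\ge\sum_{u\text{ isolated}}\Big(|\xi_u-1|^2+\frac{P|\xi_u|^2}{n_u}\Big)\ge\sum_{u\text{ isolated}}\frac P{P+n_u}.$$

An empty list contributes 1 to both sums. By convexity,

$$\frac1{T_0}\sum_{u\in V^r}\frac{P}{P+n_u}\ge\frac{PT_0}{PT_0+n}.$$

Each summand is at most one. It thus suffices to show that, on average over $(j,m)$, at most $\theta T_0$ tuples are not isolated. Suppose that $\omega\in L_u$ collides with $\omega'\in\operatorname{supp}x\setminus L_u$. The two points agree outside coordinate j. There are two cases.

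First suppose that $\omega'$ lies in no list. Then j is the unique coordinate in which $\omega'$ is not of the form $g(v,a)$. Given m, the point $\omega'$ determines $o_m(u_j)$ and every $u_i$ with $i\ne j$, which leaves two choices for u. This case affects at most $2n/r$ tuples on average.

Otherwise $\omega'\in L_{u'}$, where $u'$ is obtained from u by replacing $u_j$ with $\sigma_mu_j$. At most $2n/r$ tuples u have $n_u>r$ or $n_{u'}>r$. To count the rest, choose a uniform random point from each nonempty list, independently. Fix j and $(u_i)_{i\ne j}$. The labels in coordinate j of the chosen points, completed arbitrarily, form a labeling of V, whose value is at most δ. A colliding pair from lists of size at most r is chosen with probability at least $r^{-2}$, and it then satisfies the constraint $(u_j,m)$. These collisions therefore affect at most $r^2\delta T_0$ tuples on average.

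The total is at most $4n/r+r^2\delta T_0\le\theta T_0$. ∎

A pulse may use frequencies that are not characters of the group, with weights of any size. We remove such frequencies with annihilating filters, in the spirit of Prony's method. Our filters have $\ell_1$ norm at most one, so they do not amplify the error.

Let $G'=\prod_{i=1}^\rho\mathbb Z_{d_i}$, and let $Z\subset G'$ be nonempty. Suppose that each $t\in Z$ has a coil index $k(t)$ and a sensitivity $s(t)$. The error of a family of functions $(\varphi_k)$ is the root mean square over Z of $s(t)\varphi_{k(t)}(t)-1$. Let $E_n$ be its infimum when each $\varphi_k$ is a combination of at most n characters of $G'$. Extend Z, k and s periodically to $\mathbb Z^\rho$.

**Proposition 4.** *Let $n\ge1$ and $0<\zeta<1$. Let B be a multiple of $|G'|$ with $B\ge30(\rho n/\zeta)^2|G'|$. If the $\psi_k$ are exponential sums with n common frequencies in $\mathbb R^\rho$, then their error on $Z\cap[0,B)^\rho$ is at least $(1-\zeta)E_n$.*

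*Proof:* For a finitely supported filter w, write $\hat w(\alpha)=\sum_tw(t)e(\alpha\cdot t)$. Put $h=\lceil4\pi\rho n/\zeta\rceil$. For each frequency ω and each axis i, let $\phi\in[-\frac12,\frac12]$ be congruent to $d_i\omega_i$ modulo one. Define a filter along that axis as follows.

* If $|\phi|\le1/h$, take $d_i^{-1}e(-\phi t/d_i)$ for $0\le t<d_i$. Modulo one, its transform vanishes at all but one point of $\omega_i+d_i^{-1}\mathbb Z$. At zero its transform has modulus at least $1-2\pi/h$.
* If $|\phi|>1/h$, the points $e(\phi l)$ with $0\le l\le h$ go around the circle in steps of at most π. Their convex hull therefore contains zero. Hence some probability vector on $\{0,d_i,\dots,hd_i\}$ has a transform that vanishes on all of $\omega_i+d_i^{-1}\mathbb Z$. Take this vector.

Let w be the convolution of these $\rho n$ filters and the uniform distribution on $\prod_i[0,d_i)$. It is supported in $[0,\Delta]^\rho$, where $\Delta=(nh+1)|G'|$. Each residue class carries mass at most $1/|G'|$ under $|w|$, and $|\hat w(0)|\ge1-\zeta/2$. For $z\in\mathbb Z^\rho$, define

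$$(\mathcal A_z\psi)(\gamma)=|G'|\sum_{t\equiv\gamma}w(t-z)\psi(t),\qquad\gamma\in G'.$$

If $\psi(t)=e(\omega\cdot t)$, the Fourier coefficient of $\mathcal A_z\psi$ at j has modulus $|\hat w(\omega-(j_i/d_i)_i)|$. For each of our frequencies, this is nonzero for at most one j. Thus $\mathcal A_z\psi_k$ has at most n terms. The uniform factor in w also gives $\mathcal A_z1=\hat w(0)$.

Let $F(t)=s(t)\psi_{k(t)}(t)-1$ on the periodic set Z, and let $F=0$ elsewhere. Apply the definition of $E_n$ to the functions $\mathcal A_z\psi_k/\hat w(0)$, and then use Cauchy–Schwarz. With $|Z|$ counting one period, we get

$$|\hat w(0)|^2|Z|E_n^2\le\sum_{\gamma\in G'}|\mathcal A_zF(\gamma)|^2\le|G'|\sum_t|w(t-z)|\,|F(t)|^2.$$

Sum over $z\in[0,B-\Delta)^\rho$, and divide by $B^\rho|Z|$. The mean of $|F|^2$ on $Z\cap[0,B)^\rho$ is then at least $(1-\Delta/B)^\rho|\hat w(0)|^2E_n^2$. The claim follows because $\rho\Delta/B\le\zeta/2$. ∎

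## IV. Hardness of Parallel Excitation in MRI

A *shape* is a Jordan measurable set $\mathcal S\subset[0,1)^2$ of positive area. Examples are the disc used in [9] and the whole field of view. On the $L\times L$ grid, a shape defines the region $\Omega=\{t:t/L\in\mathcal S\}$.

**Theorem 1.** *For every $0<\varepsilon<1/4$ there is a constant K such that the following holds for every fixed shape. Given K coil maps with disjoint supports and numbers T, A with $2\le T\le\varepsilon A^2$, it is NP-hard to distinguish these two cases.*

*(Y) Some grid pulse with at most T spokes and amplitude at most A has error at most ε.*

*(N) For every n, every pulse with n spokes, with arbitrary real frequencies and complex weights, has error at least*

$$\frac{A}{\sqrt{A^2+n}}-\varepsilon.$$

**Theorem 2.** *Fix $0<\varepsilon<1/4$ and $c>0$. If the region Ω is part of the input, the same problem is NP-hard with $K=1$, even when the error in (Y) is at most $\varepsilon T^{-c}$.*

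*Proof of Theorems 1 and 2:* All constants in $O(\cdot)$ are absolute. Use Proposition 3 with θ a sufficiently small multiple of $\varepsilon^2$. Set $T=2T_0$, and choose a rational A with

$$(1+\theta)^6\le\frac{A^2}{(1+P)T_0}\le(1+\theta)^7.$$

Then $T\le\varepsilon A^2$ and $A^2=(1+O(\theta))PT_0$. In (N), only $1\le n\le n_0=\lceil A^2/\varepsilon^2\rceil$ needs proof. Put $\zeta=\theta$ for Theorem 1 and $\zeta=\theta T^{-c}$ for Theorem 2.

We transform the problem in five steps and maintain two properties. For a yes-game, the solution derived from Proposition 3(a) has error $O(\zeta)$. For a no-game, every solution with $n\le n_0$ terms has error at least

$$A/\sqrt{A^2+n}-O(\sqrt\theta).\tag{3}$$

*Step 1: Fourier samples.* Identify G with its dual. To a coefficient vector x, associate the trigonometric polynomial $\varphi=\hat x/\sqrt{T_0}$ on G. Let X be the subgroup of characters that are trivial on $W_0^r$, and let $f=\hat y$, a function on X.

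By Parseval's identity, $\|Qx-y\|_2^2$ is the mean of $|\hat x-f|^2$ over X. Likewise, $\|N_{j,m}x\|_2^2$ is the mean of $|\hat x|^2$ over a coset of a subgroup. Therefore

$$\mathcal E(x)^2/T_0=\sum_i|a_i\varphi(\gamma_i)-b_i|^2\tag{4}$$

for a polynomially long list of *samples*. Each sample has a position $\gamma_i\in G$, a gain $a_i\ge0$ and a target $b_i$, and positions may repeat. The samples from X have targets $f(\gamma)/\sqrt{T_0|X|}$, and the others have target zero. We have

$$\sum_ia_i^2=1+P,\qquad\sum_i|b_i|^2=1.$$

Both properties hold by Proposition 3.

*Step 2: Spreading the target.* This step is used only for Theorem 1. Let $\mu(\gamma)$ be the sum of $|b_i|^2$ over the samples at γ. In $\mathbb Z_H$, the values of $v+v'$ and $v^2+v'^2$ determine the unordered pair $\{v,v'\}$. The mean of $|f|^4$ on X, which counts additive quadruples among the cosets $[u]$, is thus at most $2^rT_0^2$. Hence

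$$|G|\sum_\gamma\mu(\gamma)^2\le C_1:=(2|W_0|)^r.$$

By a variance computation and Cauchy–Schwarz, the average of $K_1$ independent random translates of μ has expected $\ell_1$ distance at most $\sqrt{C_1/K_1}$ from the uniform distribution. Take the constant $K_1=\lceil4C_1/\zeta^4\rceil$. Exhaustive search finds, in polynomial time, translations $\tau_1,\dots,\tau_{K_1}$ for which the distance is at most $\zeta^2$.

Give coil k its own copy of the samples, with positions $\gamma_i+\tau_k$, gains $a_i/\sqrt{K_1}$ and targets $b_i/\sqrt{K_1}$. The new squared error is the average of (4) over the polynomials $\varphi_k(\cdot+\tau_k)$, so (3) persists. For a yes-game, take $\varphi_k=\varphi(\cdot-\tau_k)$. These polynomials have the same frequencies and the same coefficient moduli. Finally, add at each position a sample for coil 1 with gain and target zero.

*Step 3: Making the target constant.* Keep the notation $a_i,b_i$ for the current samples, and let I be their number. Choose an odd prime $q\ge\max\{(n_0/\zeta)^2,3I/\zeta^2\}$ of polynomial size. We choose integers $m_i\ge1$, with sum $M_0$, such that

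$$\sum_i\big|\,m_i/M_0-|b_i|^2\big|=O(\zeta^2).\tag{5}$$

We use the fact that any $J\le q$ nonnegative numbers with sum q can be changed into positive integers with sum q at $\ell_1$ cost at most 3J. To do so, multiply by $1-J/q$, round while preserving the sum, and add one.

For Theorem 2, apply this to the numbers $q|b_i|^2$, so that $M_0=q$. For Theorem 1, first rescale the masses $|b_i|^2$ at each position to have total $1/|G|$, distributing this total arbitrarily if they all vanish. By Step 2, this costs at most $\zeta^2$ in $\ell_1$. Then round at each position so that the $m_i$ there sum to q. In this case $M_0=q|G|$.

Let $\tilde b_i$ have modulus $\sqrt{m_i/M_0}$ and the phase of $b_i$, with any phase if $b_i=0$. By (5) and the inequality $(\sqrt\alpha-\sqrt\beta)^2\le|\alpha-\beta|$, we have $\|b-\tilde b\|_2=O(\zeta)$. Replacing b by $\tilde b$ therefore changes every error by $O(\zeta)$. Only this estimate is needed, so approximate values of b suffice for the computation.

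Put $G'=G\times\mathbb Z_q^2$. The q parabolas $\{(l,l^2+j):l\in\mathbb Z_q\}$, for $j\in\mathbb Z_q$, partition $\mathbb Z_q^2$. Assign to sample i exactly $m_i$ of the parabolas above its position, using none twice. Give their points the coil of that sample and the sensitivity $s=a_i/\tilde b_i$. Let Z be the set of assigned points. For Theorem 1, $Z=G'$.

For polynomials that do not depend on the factor $\mathbb Z_q^2$, the mean squared error on Z is exactly

$$\sum_i\frac{m_i}{M_0}\Big|\frac{a_i}{\tilde b_i}\varphi_{k(i)}(\gamma_i)-1\Big|^2=\sum_i|a_i\varphi_{k(i)}(\gamma_i)-\tilde b_i|^2.\tag{6}$$

This handles yes-games. The mean of $|s|^2$ on Z is $1+P$, and the coils contribute equally to it.

By the Gauss sum estimate, a nontrivial character of $\mathbb Z_q^2$ has mean of modulus at most $q^{-1/2}$ on each parabola. Suppose that F is a constant plus at most n other characters. Gershgorin's theorem shows that the mean of $|F|^2$ on a parabola is at least $1-n/\sqrt q$ times the squared modulus of that constant.

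Apply this to the error on each assigned parabola. Any n-term polynomials on $G'$ have squared error at least $1-\zeta$ times (6), evaluated at their averages over $\mathbb Z_q^2$. These averages are n-term polynomials on G, so (3) persists.

*Step 4: Placing the group on a row of pixels.* Write $G'=\prod_{i=1}^\rho\mathbb Z_{d_i}$, where ρ depends only on θ. Choose a polynomially bounded B that satisfies Proposition 4 for $n_0$ and also $B\ge2\pi\rho|G'|A/\zeta$. Set

$$R=\lceil2\pi\rho\sqrt C/\zeta\rceil,\qquad\beta=RB,\qquad\Lambda=\beta^\rho.$$

The map $\iota(t)=\sum_it_i\beta^{i-1}$ is a bijection from the integer cube $[0,\beta)^\rho$ to $\{0,\dots,\Lambda-1\}$. Divide this cube into $R^\rho$ subcubes $z+[0,B)^\rho$.

For Theorem 1, use all the subcubes and give each its own $K_1$ coils. Thus $K=K_1R^\rho$, which depends only on ε. For Theorem 2, use only the subcube with $z=0$. For t in the periodic extension of Z, coil $k(t)$ of the subcube has sensitivity $s(t)$ at the pixel $\iota(z+t)$. All other coils vanish there.

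On each subcube, a pulse with n spokes gives exponential sums in t with n common real frequencies. Proposition 4 shows that (3) holds on each subcube.

For a yes-game, we must replace characters by grid frequencies. To the character indexed by j, with $0\le j_i<d_i$, assign

$$\omega_j=\sum_i(\beta j_i/d_i)\beta^{-i}\in\Lambda^{-1}\mathbb Z.$$

The numbers $\beta j_i/d_i$ are the base-β digits of $\omega_j$. Hence $\omega_j\beta^{i-1}\equiv j_i/d_i+\delta_{j,i}\pmod1$ with $0\le\delta_{j,i}<1/\beta$. For the coils of subcube z, multiply the coefficient of this character by $e(-\omega_j\iota(z))$. On that subcube we recover the previous solution, except that term j has the extra factor $e(\delta_j\cdot t)$.

Consider one period cell of $G'$ inside $[0,B)^\rho$, with corner $t_0$. Replacing each extra factor by $e(\delta_j\cdot t_0)$ changes the error on the cell by at most

$$\sqrt{1+P}\cdot\frac{\|x\|_1}{\sqrt{T_0}}\cdot\frac{2\pi\rho|G'|}{\beta}\le\zeta.$$

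Next, $|e(\delta_j\cdot t_0)-1|\le2\pi\rho/R\le\zeta/\sqrt C$. Replacing these constant factors by one perturbs x by a vector $x'$ with $|x'|\le(\zeta/\sqrt C)|x|$. The resulting change in the profile has root mean square $\|x'\|_*/\sqrt{T_0}$, which is at most ζ by Proposition 3(a). The error thus remains $O(\zeta)$, and all coils share the same set of at most T frequencies.

*Step 5: The region.* For Theorem 2, take $L=\Lambda$, and let Ω consist of the assigned pixels, placed in one row.

For Theorem 1, all Λ pixels have been assigned. Extend the coil maps so that they have period Λ horizontally and are constant vertically. Take L to be a multiple of Λ, and tile the grid by $\Lambda\times\Lambda$ squares. By Jordan measurability, a sufficiently large constant $L/\Lambda$ makes the number of squares meeting Ω at most $1+\zeta$ times the number contained in Ω.

For a no-game, (3) holds on every row of every contained square. It therefore holds on Ω, with a further loss of $O(\zeta)$. For a yes-game, use the grid frequencies $(\omega_j,0)$. The squared error and the functions $|s_k|^2$ are periodic, so their means on Ω are at most $1+\zeta$ times their means over a period.

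In both constructions, finally round the nonzero sensitivities to complex rationals with relative error at most ζ. At most one coil is active at each pixel, so any pulse with error E has its error changed by at most $\zeta(1+E)$.

The coils have disjoint supports, so $\kappa=\max_k\|s_k\|\le(1+\theta)^2\sqrt{(1+P)/K}$. The pulse for a yes-game therefore has amplitude at most

$$\kappa\sqrt K\,\|x\|_1/\sqrt{T_0}\le(1+\theta)^3\sqrt{(1+P)T_0}\le A.$$

For small enough θ, the two maintained properties give (Y) and (N). Since ρ is constant, the grid size and the running time of the reduction are polynomial. ∎

These theorems match Proposition 1. To reach a fixed error $\alpha\in(0,1)$ in case (Y), POMP needs at most about $A^2(\alpha^{-2}-1)$ spokes when ε is small. Guaranteeing a saving of any fixed fraction of these spokes is NP-hard, although $\varepsilon A^2$ spokes suffice. The lower bound applies equally to the thresholded POMP of [9], to convex programs, and to polynomial-time methods that move spokes off the grid. The cross-cumulative coherences of [9] are all zero in our instances, because the coil supports are disjoint.

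Theorem 2 also shows that the $O(K\sqrt T)$ guarantee has no counterpart for general coil maps.

**Corollary 1.** *Fix a shape and a constant $c\ge1$. Unless P = NP, no polynomial-time algorithm, given two coil maps and T, always returns a pulse with at most cT spokes whose error is at most $cT^c$ times that of the best grid pulse with T spokes.*

*Proof:* Take an instance of Theorem 2 with sparsity $T'$, region $\Omega'$, small ε and a large exponent $c'$. The shape contains a square. After enlarging the grid by a constant integer factor, we can therefore translate $\Omega'$ into the region Ω of the shape. Let the first coil be the translated map on $\Omega'$ and zero elsewhere. Let the second be zero on $\Omega'$ and one elsewhere. Put $T=T'+1$ and $w=(|\Omega'|/|\Omega|)^{1/2}$.

In case (Y), one extra spoke at frequency zero makes the profile exact outside $\Omega'$. The best error is thus at most $w(T')^{-c'}$. For $c'$ large enough in terms of c, the algorithm returns error at most $w/4$. In case (N), we have $cT\le2c\varepsilon A^2$. For small ε, every pulse with cT spokes then has error at least $w/2$. Evaluating the returned pulse distinguishes the two cases. ∎

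## V. Conclusion

For worst-case coil maps, and unless P = NP, the curve $A/\sqrt{A^2+n}$ is the best guarantee in terms of amplitude that an efficient excitation design can offer. POMP attains it. The existence of a much shorter pulse, a simple region of interest, and the freedom to leave the frequency grid do not allow a better one.

The construction does not model a physical scanner. Its coil maps vary rapidly and have a large dynamic range, and the constant K in Theorem 1 is very large. We do not know whether the same curve is optimal for two coils on a disc, or for smooth sensitivities. Any better polynomial-time guarantee on a fixed region must use additional information of this kind about the coils.
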